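# Sharp thresholds and error bounds for the end data correction in discrete adjoint schemes for convex conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schäfer Aguilar, Schmitt, Ulbrich and Moos proved that discrete adjoints of monotone schemes converge across shocks if the end data are corrected within a radius $r(h)$. Their theorem gives neither the radius nor a rate, and it requires a piecewise smooth state. We treat all bounded controls for one-dimensional scalar conservation laws with strongly convex flux. The schemes are assumed to satisfy monotonicity and consistency conditions and a discrete one-sided Lipschitz condition. For end data given by divided differences of radius $r\to0$, the adjoint converges in $L^1$ if $r/h\to\infty$ and no waves interact at the final time. It converges at every final time if $r/(h|\log h|)\to\infty$. Examples show that both orders are sharp. For suitable explicit radii, the error is $O((h|\log h|)^{1/2})$ for piecewise Lipschitz final states, and $O(h^{1/2}|\log h|)$ on average over the final time for every bounded control. The exponent $1/2$ cannot be improved.

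**Keywords:** conservation laws, optimal control, discrete adjoint, reversible solution, error estimates

## 1. Introduction

Let $y$ be the entropy solution of
$$y_t+f(y)_x=0\quad\text{in }(0,T)\times\mathbb R,\qquad y(0,\cdot)=u. \tag{1}$$
The control satisfies $\|u\|_\infty\le M$, and $f\in C^2(\mathbb R)$ with $f''\ge m_f>0$ on $[-M,M]$. The objective is
$$J(y)=\int_{\mathbb R}\gamma(x)\,\psi(y(T,x),y_d(x))\,dx, \tag{2}$$
where $\gamma\in C_c^1(\mathbb R)$, $\psi\in C^{1,1}_{loc}(\mathbb R^2)$ and $y_d\in C^1(\mathbb R)$. The divided difference
$$G(x,\alpha,\beta)=\gamma(x)\int_0^1\psi_y\big(\theta\alpha+(1-\theta)\beta,\,y_d(x)\big)\,d\theta \tag{3}$$
is Lipschitz on $\mathbb R\times[-M,M]^2$. The adjoint equation reads
$$p_t+f'(y)p_x=0,\qquad p(T,x)=p^T(x):=G\big(x,y(T,x-),y(T,x+)\big). \tag{4}$$
For piecewise $C^1$ controls with a nondegenerate final state, the gradient of $J$ is $p(0,\cdot)$, where $p$ is the reversible solution of (4); see Ulbrich (2002, 2003). The single value of $p^T$ at a shock determines $p$ on the whole shock funnel, and a discretization has to reproduce this value.

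For Lipschitz end data, convergence of adjoint schemes goes back to Gosse and James (2000). Giles and Ulbrich (2010a,b) obtained convergence across shocks by raising the numerical viscosity to order $h^\beta$, $\beta<1$.

The closest work is Schäfer Aguilar, Schmitt, Ulbrich and Moos (2019), cited below as SSUM. They keep viscosity of order $h$ and insert a divided difference into the end data within a distance $r$ of each shock. Their main result, Theorem 7, states that *some* function $r(h)\to0$ gives convergence. It assumes a piecewise $C^1$ control without up-jumps and, at time $T$, finitely many nondegenerate shocks with no shock generation or interaction. They expect $r=h^{1/3}$ to suffice, prove this for a stationary Riemann solution, and observe the order $1/2$ numerically. Schäfer Aguilar and Ulbrich (preprint) study the corresponding problem with piecewise $C^1$ boundary controls and source terms, which we do not consider.

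We keep the adjoint scheme of SSUM and their idea of a divided difference, but apply it in every cell:
$$p^N_j=G\big(x_j,\,y^N_{j-m},\,y^N_{j+m}\big),\qquad r=mh,\quad m\in\mathbb N. \tag{5}$$
For the schemes described in Assumption 1, every bounded control discretized by cell averages, and $r\to0$, we prove the following statements about the error in $L^\infty(0,T;L^1)$.

- It tends to zero if $r/h\to\infty$ and there is no interaction point at time $T$. This excludes at most countably many $T$.
- It tends to zero for every $T$ if $r/(h|\log h|)\to\infty$.
- For explicit radii it is of order $h^{1/2}$ up to a logarithm. This holds for piecewise Lipschitz $y(T,\cdot)$, and on average over $T$ for every control.

Neither threshold nor the exponent $1/2$ can be improved within this class of schemes. Under Assumption 1 we also confirm the choice $r=h^{1/3}$ for the original end data of SSUM.

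The proof represents the jumps of the discrete adjoint by random walks. Such representations were used by Delarue and Lagoutière (2011), by Delarue, Lagoutière and Vauchelet (2017) for a given one-sided Lipschitz velocity, and by Soga (2015) for the Lax–Friedrichs scheme. The new step is to confine the walks between polygons built from the numerical state at all time scales. This locates the discrete adjoint relative to the numerical shock far below the scale $h^{1/2}$.

Section 2 treats the continuous problem. Section 3 contains the estimates for the schemes and the main theorem. Section 4 checks the assumptions for standard schemes, and Section 5 gives the examples.

## 2. Continuous problem

Only the values of $f$ on $[-M,M]$ matter. For $\tau\ge0$ and $M$-Lipschitz $W$, set
$$\Gamma(\tau,\xi)=\max_{|q|\le M}\big(q\xi-\tau f(q)\big),\qquad \mathcal S_\tau W(x)=\min_z\big(W(z)+\Gamma(\tau,x-z)\big). \tag{6}$$
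For $\tau>0$, the derivative $\Gamma_\xi$ equals $(f')^{-1}(\xi/\tau)$ truncated at $\pm M$, and $\Gamma_\tau=-f(\Gamma_\xi)$. The first derivatives of $\Gamma_\xi$ are therefore bounded by $C/\tau$.

**Proposition 1.** *The operators $\mathcal S_\tau$ form a semigroup, and the minimum in (6) is attained at a point $z=x-\tau f'(q)$ with $|q|\le M$. Let $V_0(x)=\int_0^xu$ and $V(t,\cdot)=\mathcal S_tV_0$. Call the segment from $(0,z)$ to $(t,x)$ a genuine characteristic if $z$ is such a minimizer for $V(t,x)$. Then:*

1. *$y=V_x$ and $f'(y(t,\cdot))_x\le1/t$. In particular, $y_x\le 1/(m_ft)$.*
2. *The extreme genuine characteristics ending at $(t,x)$ have $q=y(t,x\pm)$. An interior point of a genuine characteristic lies on no genuine characteristic with a different slope.*
3. *The generalized forward characteristic from $(t,z)$, $t>0$, is unique. For almost all times it moves with the Rankine–Hugoniot speed, which is $f'(y)$ at points of continuity.*

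**Proof.** See Lax (1957) and Dafermos (1977). □

Let $Y=y(T,\cdot)$ be right-continuous. Define the nondecreasing map $\zeta_t$ and its inverse $X_t$ by
$$\zeta_t(x)=x-(T-t)f'(Y(x)),\qquad \zeta_t(X_t(z)-)\le z\le\zeta_t(X_t(z)+). \tag{7}$$
Thus $X_t(z)$ is the position at time $T$ of the forward characteristic from $(t,z)$. It is unique, except possibly for countably many $z$ at $t=0$.

**Definition 1.** *The reversible solution of (4) is $p(t,z)=p^T(X_t(z))$. A point $x$ is an interaction point at time $T$ if at least three genuine characteristics end at $(T,x)$.*

This is the characteristic form of the reversible solution of Bouchut and James (1998) and Ulbrich (2003); see SSUM, Remark 1. Interaction points occur where shocks collide or a compression wave focuses. We make no claim about differentiability of $J$ in those cases.

Let $\mu=dx+|Y'|$, which is a locally finite measure. The image of Lebesgue measure under $X_t$ is $d\zeta_t\le C\mu$. If $u_x$ is bounded above, genuine characteristics with feet $z\le z'$ and end points $x<x'$ satisfy $x'-x\le C(z'-z)$. In that case $d\zeta_t\ge c\,dx$ for all $t\in[0,T]$.

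For $0<r\le1/2$, put
$$\eta_r(x)=\mu\big(\{\xi:0<|\xi-x|<2r\}\big),\qquad \omega(r)=\int_{\{\operatorname{dist}(x,\operatorname{supp}\gamma)\le r\}}\eta_r\,d\mu. \tag{8}$$

**Lemma 1.**

1. *$\omega(r)\to0$ as $r\to0$. If $Y$ is piecewise Lipschitz with finitely many jumps near $\operatorname{supp}\gamma$, then $\omega(r)=O(r)$.*
2. *For $0<T_0<T_1$, we have $\int_{T_0}^{T_1}\omega(r)\,dT\le Cr|\log r|$, uniformly for $\|u\|_\infty\le M$.*
3. *Interaction points occur at no more than countably many times $T$.*

**Proof.** 1. The first claim follows by dominated convergence. In the second case, $\mu$ consists of a bounded density and finitely many atoms. For small $r$, pairs of atoms do not contribute to (8), and the remaining terms are $O(r)$.

2. Fix $t=T_0/2$. By Proposition 1,
$$d\zeta_t=\tfrac tT\,dx+(T-t)\big(\tfrac1T\,dx-df'(Y)\big)\ge c\mu .$$
For $z<z'$, let $d(T)=X_t(z')-X_t(z)$. Then $\omega(r)$ is at most a constant times the area of the set of pairs, in a fixed bounded square, with $0<d(T)<2r$.

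By strong convexity, the Rankine–Hugoniot speed at $X=X_t(z)$ is a convex combination of $f'(Y(X\pm))$ with both weights at least $c$. It therefore equals $(X-\bar z)/(T-t)$, where $\bar z$ is the same combination of $\zeta_t(X\pm)$. If $d>0$, then (7) gives $\bar z'-\bar z\ge c(z'-z)$. Hence
$$d'(T)\le\frac{d(T)-c(z'-z)}{T-t}.$$
If $c(z'-z)\ge4r$, the time spent in $0<d<2r$ is thus at most $Cr/(z'-z)$. The other pairs have area $O(r)$. Integration over the pairs gives the claim.

3. For each interaction point, choose three feet and two rationals with $z_1<\alpha<z_2<\beta<z_3$. Suppose that the same pair $(\alpha,\beta)$ is chosen for $(T,x)$ and $(T',x')$ with $T<T'$. The three characteristics ending at $(T',x')$ avoid $(T,x)$, so two of them pass it on the same side, say the left. They cannot cross the characteristic from $z_1$ to $(T,x)$. Both feet then lie to the left of $\alpha$, a contradiction. Thus $(\alpha,\beta)$ determines $T$. □

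## 3. Discrete approximation

### 3.1. Finite difference schemes for state and adjoint equation

Fix $\lambda>0$. Let $\Delta t=\lambda h$, $t_n=n\Delta t$, $x_j=jh$ and $t_N\le T<t_{N+1}$. Denote by $\mathcal E$ the set of interfaces $x_{j+1/2}$. Grid values are identified with functions $y_h,p_h$ that are constant on $[t_n,t_{n+1})\times[x_{j-1/2},x_{j+1/2})$. We write $y^n_h,p^n_h$ for their values at $t_n$, and $Y_h=y_h^N$.

For a discrete control $u_h$ with $|u_j|\le M$, the state scheme is
$$y_j^{n+1}=y_j^n-\lambda\big(F^n_{j+1/2}-F^n_{j-1/2}\big),\qquad F^n_{j+1/2}=F(y^n_{j-K+1},\dots,y^n_{j+K}),\qquad y^0_j=u_j. \tag{9}$$
Let $U^0$ be the primitive of $u_h$ that agrees with $V_0$ at $x_{1/2}$. The integrated scheme
$$U^{n+1}(x_{j+1/2})=U^n(x_{j+1/2})-\Delta t\,F^n_{j+1/2} \tag{10}$$
defines piecewise linear primitives $U^n=U(t_n,\cdot)$ of $y_h^n$.

The adjoint scheme is
$$p^n_j=p^{n+1}_j+\lambda\sum_{k=1-K}^Ka^n_{j-k+1/2,k}\,\Delta^+p^{n+1}_{j-k},\qquad \Delta^+p_j=p_{j+1}-p_j. \tag{11}$$
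The discrete adjoint of (9) corresponds to $a^n_{j+1/2,k}=\partial F^n_{j+1/2}/\partial y^n_{j+k}$, but other coefficients are allowed. Set $a^n_{\cdot,k}=0$ unless $-K<k\le K$. As in SSUM, we have $p_j^n=\sum_kB^n_{j,k}p^{n+1}_{j-k}$ and $\Delta^+p^n_j=\sum_kC^n_{j,k}\Delta^+p^{n+1}_{j-k}$, where
$$\begin{aligned}B^n_{j,k}&=\delta_{0,k}+\lambda\big(a^n_{j-k-1/2,k+1}-a^n_{j-k+1/2,k}\big),\\ C^n_{j,k}&=\delta_{0,k}+\lambda\big(a^n_{j-k+1/2,k+1}-a^n_{j-k+1/2,k}\big).\end{aligned} \tag{12}$$
These satisfy $\sum_kB^n_{j,k}=\sum_kC^n_{j+k,k}=1$.

**Assumption 1.**

- *(a) $F$ is Lipschitz on $[-M,M]^{2K}$ and $F(y,\dots,y)=f(y)$. The update (10) preserves order among grid functions with difference quotients in $[-M,M]$.*
- *(b) The discrete one-sided Lipschitz condition (OSLC) $\Delta^+y^n_j\le C_0h/t_n$ holds for $n\ge1$.*
- *(c) $B^n_{j,k},C^n_{j,k}\ge0$, and $\sum_ka^n_{j+1/2,k}$ lies in the convex hull of $\{f'(y^n_{j+l}):-K<l\le K\}$.*

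Comparing $U^n$ with $U^n(\cdot+h)\pm Mh$ shows by (a) that $|y^n_j|\le M$.

**Remark 1.** For the discrete adjoint of (9), the partial derivatives of (10) are the $C^n_{j+k,k}$. Thus (a) asks for their nonnegativity at all states in $[-M,M]$. The last condition in (c) follows from consistency if the partial derivatives of $F$ are nondecreasing in each argument, which is part of Assumption 2 of SSUM. Their Theorem 7 also admits coefficients that converge at an unspecified speed without being tied to $y_h$. Such coefficients are not covered here.

From now on Assumption 1 holds. Unless a regularity assumption on $u$ or $Y$ is made, constants are independent of $u$, $h$ and $r$, and are uniform for $T$ in compact subsets of $(0,\infty)$.

Averaging the OSLC, as in Nessyahu and Tadmor (1992), gives for $\sigma\ge h$
$$\frac{U^n(\xi+\sigma)-U^n(\xi)}\sigma-\frac{C\sigma}{t_n}\le y^n_h(\xi)\le\frac{U^n(\xi)-U^n(\xi-\sigma)}\sigma+\frac{C\sigma}{t_n}. \tag{13}$$

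For $x\in\mathcal E$, let $Z_x^N=x,Z_x^{N-1},\dots,Z^0_x$ be the Markov chain that moves from $x_{j+1/2}$ at level $n+1$ to $x_{j+k+1/2}$ at level $n$ with probability $C^n_{j+k,k}$. Its steps are bounded by $Kh$. Summation by parts gives
$$\mathbb E\big[Z^n_x-Z_x^{n+1}\,\big|\,Z_x^{n+1}=x_{j+1/2}\big]=-\Delta t\sum_ka^n_{j+1/2,k}. \tag{14}$$

Since $B^n_{j,k}\ge0$, there is a random grid point $\Xi^n_z$, independent of the end data, with $p^n_h(z)=\mathbb E\,p^N_h(\Xi^n_z)$. For the end data $\mathbf 1_{[x,\infty)}$, the jumps of $p_h^n$ form the law of $Z^n_x$. Hence, if $d(x)$ denotes the jump at $x\in\mathcal E$ of compactly supported end data,
$$\mathbb P(\Xi^n_z>x)=\mathbb P(Z^n_x\le z),\qquad p^n_h(z)=\sum_{x\in\mathcal E}d(x)\,\mathbb P(Z^n_x\le z). \tag{15}$$

### 3.2. Estimates for the discrete backward characteristics

We use the scales
$$\delta(\tau)=h\log(e+\tau/h),\qquad\rho(\tau)=\sqrt{\tau\delta(\tau)},\qquad\varepsilon(\tau)=\frac{\rho(\tau)}\tau=\frac{\delta(\tau)}{\rho(\tau)} .$$
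The function $\rho$ increases and $\varepsilon$ decreases. Moreover, $\varepsilon(A\tau)\le((1+\log A)/A)^{1/2}\varepsilon(\tau)$ for $A\ge1$.

The first lemma is a tool for which no novelty is claimed. It is a discrete analogue of the logarithmic vanishing viscosity estimate of Chaintron and Daudin (2025).

**Lemma 2.** *For $l<n$ and $\tau=t_n-t_l$, we have $\|U^n-\mathcal S_\tau U^l\|_\infty\le C\delta(\tau)$.*

**Proof.** Fix $\bar x$ and a minimizer $z$ for $\mathcal S_\tau U^l(\bar x)$. The functions
$$w^+(t,x)=U^l(z)+\Gamma(t-t_l+h,x-z),\qquad w^-(t,x)=\mathcal S_\tau U^l(\bar x)-\Gamma(t_n-t+h,\bar x-x)$$
are $C^1$ solutions of $w_t+f(w_x)=0$ with $|w_x|\le M$. By (6) and $\Gamma(0,\xi)=M|\xi|$,
$$w^-(t_l,\cdot)-Ch\le U^l\le w^+(t_l,\cdot)+Ch .$$
During a time step in which the first argument of $\Gamma$ is at least $s$, their truncation error in (10) is at most $Ch^2/s$. These errors sum to at most $C\delta(\tau)$. Since (10) preserves order and commutes with the addition of constants,
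$$w^-(t_n,\cdot)-C\delta(\tau)\le U^n\le w^+(t_n,\cdot)+C\delta(\tau).$$
Finally, $w^\pm(t_n,\bar x)=\mathcal S_\tau U^l(\bar x)+O(h)$. □

**Lemma 3.** *Let $0<\tau\le s$ be multiples of $\Delta t$, and let $x\in\mathbb R$. There is $q\in[-M,M]$ such that the line $\chi(t)=x-(s-t)f'(q)$ satisfies*
$$-C\Big(\frac{\xi^2}{s-t}+\delta(\tau)\Big)\le U(t,\chi(t)+\xi)-U(t,\chi(t))-q\xi\le C\Big(\frac{\xi^2}\tau+\delta(\tau)\Big) \tag{16}$$
*for all $\xi$ and all grid times $t\in[s-\tau/2,s]$. The lower bound is asserted for $t<s$.*

**Proof.** Put $s'=s-\tau$ and $W(t,\cdot)=\mathcal S_{t-s'}U(s',\cdot)$. Let $z=x-\tau f'(q)$ be a minimizer for $W(s,x)$. The semigroup property gives
$$W(s,x)-\Gamma(s-t,x-\chi(t)-\xi)\le W(t,\chi(t)+\xi)\le U(s',z)+\Gamma(t-s',\chi(t)+\xi-z).$$
At $\xi=0$ the outer expressions agree, and both have derivative $q$ (the left one for $t<s$). Their second derivatives are bounded by $C/(s-t)$ and $C/\tau$. Lemma 2 lets us replace $W$ by $U$. □

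We now join such lines into a polygon. An integer $Q\ge2$ and a constant $\Lambda\ge\max\{Q\lambda,2\}$ will be fixed in Lemma 5. Let $h$ be small, $\Lambda h\le\tau\le T/4$ and $x\in\mathbb R$.

Start at $s_0=t_N$. As long as $s_k\ge\sqrt h$, let $\tau_k$ be the largest multiple of $Q\Delta t$ not exceeding
$$\ell_k=\min\{\tau+t_N-s_k,\ s_k/2\},$$
and put
$$s_{k+1}=s_k-\tau_k/Q,\qquad\rho_k=\rho(\tau_k),\qquad\varepsilon_k=\varepsilon(\tau_k).$$
Then $\ell_0=\tau$ and $\Lambda h/2\le\ell_k/2\le\tau_k\le\ell_k$. Consecutive $\tau_k$ are comparable.

Let $\chi_k$, with slope $f'(q_k)$, be the line that Lemma 3 gives for $(\tau_k,s_k)$ and the starting point
$$\chi_0(s_0)=x-\rho_0,\qquad \chi_k(s_k)=\chi_{k-1}(s_k)-\rho_k\quad(k\ge1).$$

**Lemma 4.** *We have $\sum_kh/\tau_k\le C\varepsilon(\tau)$ and*
$$Y_h(x)-C\varepsilon(\tau)\le q_0\le Y_h(x-2\rho(\tau))+C\varepsilon(\tau), \tag{17}$$
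$$|\chi_k(t)-\chi_0(t)|\le C\varepsilon(\tau)\quad(0\le t\le s_k),\qquad s_k|q_k-q_0|\le C\varepsilon(\tau). \tag{18}$$

**Proof.** The upper bound in (16) at $t=s_0$ with $\xi=\pm\rho_0$ compares $q_0$ with the averages of $Y_h$ over $[x-\rho_0,x]$ and $[x-2\rho_0,x-\rho_0]$. The OSLC then gives (17).

At $t=s_{k+1}$, the two bounds in (16) yield
$$\big|U(t,\chi_k(t)+\xi)-U(t,\chi_k(t))-q_k\xi\big|\le C\big(\xi^2/\tau_k+\delta(\tau_k)\big). \tag{19}$$
Consider the difference quotients of $U(s_{k+1},\cdot)$ over the two intervals of length $\rho_{k+1}$ adjacent to $\chi_{k+1}(s_{k+1})$. By (19), both equal $q_k+O(\varepsilon_k)$. By the upper bound in (16) for $\chi_{k+1}$, the right one is at most $q_{k+1}+C\varepsilon_k$ and the left one is at least $q_{k+1}-C\varepsilon_k$. Hence $|q_{k+1}-q_k|\le C\varepsilon_k$, and on $[0,s_{k+1}]$
$$|\chi_{k+1}-\chi_k|\le\rho_{k+1}+Cs_{k+1}\varepsilon_k\le Cs_k\varepsilon_k .$$

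For an initial block of indices, $\ell_k=\tau+t_N-s_k$. In this block $\ell_k\ge(1+\frac1{2Q})^k\tau$, so $\sum\varepsilon_k\le C\varepsilon(\tau)$ and $\sum h/\tau_k\le Ch/\tau$.

For the remaining indices, $s_k\le4\tau_k$ and $s_{k+1}\le(1-\frac1{4Q})s_k$. There, $\sum s_k\varepsilon_k\le4\sum\rho_k\le C\sqrt{\delta(T)}$ and $\sum h/\tau_k\le C\sqrt h$.

Each of $h/\tau$, $\sqrt{\delta(T)}$ and $\sqrt h$ is at most $C\varepsilon(\tau)$. This proves the bound on $\sum h/\tau_k$ and the first bound in (18). Evaluating the latter at $t=0$ and $t=s_k$ gives the second. □

**Lemma 5.** *There is $\Lambda$ such that, for small $h$, $\Lambda h\le\tau\le T/4$ and $x\in\mathcal E$, the following holds with probability at least $1-C\varepsilon(\tau)$. For all $n\le N$,*
$$\begin{aligned}Z^n_x&\ge x-(t_N-t_n)f'\big(Y_h(x-2\rho(\tau))\big)-C\varepsilon(\tau),\\ Z^n_x&\le x-(t_N-t_n)f'\big(Y_h(x+2\rho(\tau))\big)+C\varepsilon(\tau).\end{aligned} \tag{20}$$

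**Proof.** We prove the lower bound. The upper bound follows in the same way from the polygon with offsets to the right.

Consider the stage $s_{k+1}\le t_n\le s_k$, during which $t_n\ge\tau_k$. By (13) with $\sigma=\xi$ and the upper bound in (16),
$$f'\big(y^n_h(\chi_k(t_n)+\xi)\big)\le f'(q_k)+C_1\varepsilon_k\qquad\text{for }\rho_k/4\le\xi\le2\rho_k, \tag{21}$$
provided $\rho_k\ge4h$. The constant $C_1$ does not depend on $Q$ or $\Lambda$. Fix
$$Q\ge\max\{2,\ 8C_1,\ 512K^2/\lambda\}.$$
Since $\rho_k\ge(\Lambda/2)^{1/2}h$, we can then fix $\Lambda$ so large that $(K+\lambda\max_{[-M,M]}|f'|)h\le\rho_k/16$.

Put $D^n=Z^n_x-\chi_k(t_n)$, and suppose that $D\ge\rho_k$ at time $s_k$. The steps of $D$ are at most $\rho_k/16$ in size. By (14), Assumption 1(c) and (21), a step starting in $[\rho_k/2,\rho_k]$ has conditional mean at least $-C_1\varepsilon_k\Delta t$. The conditional means of any collection of such steps within the stage therefore sum to at least $-C_1\varepsilon_k\tau_k/Q\ge-\rho_k/8$.

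Suppose that $D$ falls below $\rho_k/2$ during the stage, and consider its last visit to $[\rho_k,\infty)$ before this first happens. One step after that visit, $D\ge15\rho_k/16$. All further steps up to the exit start in $[\rho_k/2,\rho_k]$. The martingale part of $D$ must therefore change by at least $\rho_k/4$ over these steps. Started from zero at $s_k$, it reaches modulus $\rho_k/8$.

This martingale has $\tau_k/(Q\lambda h)$ increments, each bounded by $2Kh$. The maximal Azuma–Hoeffding inequality (Hoeffding, 1963) states that a martingale starting at zero, with $\nu$ increments bounded by $b$, reaches modulus $a$ with probability at most $2e^{-a^2/(2\nu b^2)}$. The probability in question is thus at most
$$2\exp\Big(-\frac{Q\lambda\rho_k^2}{512K^2\tau_kh}\Big)\le\frac{2h}{\tau_k}.$$

Outside this event the walk stays to the right of $\chi_k$. It then begins the next stage at least $\rho_{k+1}$ to the right of $\chi_{k+1}$. At $s_0$ we have $D=\rho_0$. By induction and Lemma 4, the walk stays to the right of the whole polygon with probability at least $1-C\varepsilon(\tau)$.

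After the last stage, the walk and $\chi_0$ move by at most $C\sqrt h\le C\varepsilon(\tau)$. Now (17) and (18) give (20). □

For $r\le1$, let $\tau(r)$ be the largest $\tau\le T/4$ with $\rho(\tau)\le r/16$. It is admissible in Lemma 5 when $r/h$ is large. If $\tau(r)<T/4$, then $\varepsilon(\tau(r))=16\,\delta(\tau(r))/r$ and $h\tau(r)\le r^2$. Consequently,
$$\varepsilon(\tau(r))\le C\Big(\sqrt{h|\log h|}+\frac hr\log\frac rh\Big). \tag{22}$$

### 3.3. Convergence of the adjoint scheme for discontinuous end data

Suppose that $u_h\overset*\rightharpoonup u$ in $L^\infty$. Then $U^0\to V_0$ locally uniformly. By Lemma 2 and the bounded domain of dependence in (6), also $U^N\to V(T,\cdot)$ locally uniformly.

Let $e_h$ bound $|U^N-V(T,\cdot)|$ on $[\xi-1,\xi+1]$. For cell averages we can take $e_h=Ch|\log h|$ for every $\xi$. By (13) and Proposition 1, for $h\le\sigma\le1$,
$$Y(\xi+\sigma)-C\Big(\sigma+\frac{e_h}\sigma\Big)\le Y_h(\xi)\le Y(\xi-\sigma)+C\Big(\sigma+\frac{e_h}\sigma\Big). \tag{23}$$
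In particular, if $\xi_h\to x$, all accumulation points of $Y_h(\xi_h)$ lie in $[Y(x+),Y(x-)]$.

The next lemma shows that numerical shocks away from interaction points have width of order $h$, without any regularity of $u$.

**Lemma 6.** *Let $u_h\overset*\rightharpoonup u$, and let $\bar x$ be a jump of $Y$ that is not an interaction point. There are $\bar x_h\in\mathcal E$ with $\bar x_h\to\bar x$ such that*
$$\xi_h\to\bar x,\quad\pm(\xi_h-\bar x_h)/h\to\infty\quad\Longrightarrow\quad Y_h(\xi_h)\to Y(\bar x\pm).$$

**Proof.** Let $\bar y=\frac12(Y(\bar x-)+Y(\bar x+))$. By (23) there are interfaces $\bar x_h\to\bar x$ with $Y_h(\bar x_h-)\ge\bar y\ge Y_h(\bar x_h+)$. We treat the sign $+$; the other is symmetric.

Suppose that $Y_h(\xi_h)\to\beta>Y(\bar x+)$ along a subsequence. The OSLC gives $\beta-o(1)\le Y_h\le\bar y+o(1)$ on $[\bar x_h,\xi_h]$. Construct the polygon from the midpoint of this interval with $\tau=\min\{\tau(\xi_h-\bar x_h),\sqrt h\}$. Then $\tau\to0$ and $\varepsilon(\tau)\to0$. By (17), along a further subsequence,
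$$q_0\to q\in\big(Y(\bar x+),Y(\bar x-)\big).$$

Fix $0<\theta<T/4$, and let $k$ be the first index with $s_{k+1}\le T-\theta$. For small $h$ we have $s_{k+1}\ge T-2\theta$ and $\tau_k\ge c\theta$. Pass to a subsequence with $s_{k+1}\to s$, and put $x_s=\bar x-(T-s)f'(q)$. By (18) and Lemma 2, the limit of (19) is
$$|V(s,x_s+\xi)-V(s,x_s)-q\xi|\le C\xi^2/\theta .$$
Thus $V_x(s,x_s)=q$, and $x_s-sf'(q)=\bar x-Tf'(q)$ is a minimizer for $V(s,x_s)$. Letting $\theta\to0$ shows that it is also a minimizer for $V(T,\bar x)$. This gives a third genuine characteristic ending at $(T,\bar x)$, a contradiction. □

**Theorem 1.** *Let $\|u\|_\infty\le M$ and let Assumption 1 hold. Let $p_h$ solve (11) with the end data (5), where $r=mh\le1/2$. Let $p$ be the reversible solution of (4), and put*
$$\mathrm{err}_h=\sup_{0\le t\le T}\|p_h(t,\cdot)-p(t,\cdot)\|_{L^1(\mathbb R)} .$$

*(i) Suppose that $u_h\overset*\rightharpoonup u$ and that $\operatorname{supp}\gamma$ contains no interaction point at time $T$. The latter holds for all but countably many $T$. Then $\mathrm{err}_h\to0$ whenever $r\to0$ and $r/h\to\infty$.*

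*In the remaining statements, $u_h$ consists of the cell averages of $u$.*

*(ii) For every $T>0$, with $C$ independent of $u$, $h$ and $r$,*
$$\mathrm{err}_h\le C\Big(\omega(r)+r+\frac{h|\log h|}r\Big). \tag{24}$$
*In particular, $\mathrm{err}_h\to0$ whenever $r\to0$ and $r/(h|\log h|)\to\infty$.*

*(iii) If $Y$ is piecewise Lipschitz with finitely many jumps near $\operatorname{supp}\gamma$, and $r\asymp\sqrt{h|\log h|}$, then $\mathrm{err}_h=O(\sqrt{h|\log h|})$. For arbitrary $u$, $r\asymp\sqrt h$ and $0<T_0<T_1$,*
$$\int_{T_0}^{T_1}\mathrm{err}_h\,dT\le C\sqrt h\,|\log h|,$$
*uniformly for $\|u\|_\infty\le M$.*

*(iv) If $u_x$ is bounded above, $r\to0$ and $r/\sqrt{h|\log h|}\to\infty$, then also $p_h\to p$ boundedly everywhere on $[0,T]\times\mathbb R$.*

**Remark 2.** In (i), weak convergence of the controls gives strong convergence of the adjoints. Under these hypotheses, the discrete condition $\int p_h(0,\cdot)(v-u_h)\,dx\ge0$ for all $|v|\le M$ therefore passes to the limit.

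**Proof (of Theorem 1).** The functions $p_h$ and $p$ are uniformly bounded and vanish outside a fixed compact set.

(i) Take $h\to0$ and times $t^h\to t$, and let $n$ be the time level containing $t^h$. By dominated convergence, it suffices to show that $p_h(t^h,z)$ and $p(t^h,z)$ both tend to $p(t,z)$ for almost every $z$. Discarding countably many $z$, we may assume that $\bar x=X_t(z)$ is unique, and that $\zeta_t(\bar x-)<z<\zeta_t(\bar x+)$ if $Y$ jumps at $\bar x$.

For each $\sigma>0$, the one-sided limits of $\zeta_t$ are below $z$ at $\bar x-\sigma$ and above $z$ at $\bar x+\sigma$. Apply Lemma 5 with $\tau=\tau(r)$ at the interfaces nearest to these two points. With (22), (23) and (15), this gives $\Xi^n_z\to\bar x$ in probability. Also $X_{t^h}(z)\to\bar x$.

If $Y$ is continuous at $\bar x$ or $\bar x\notin\operatorname{supp}\gamma$, then $p^T$ is continuous at $\bar x$, and $p^N_h(\xi_h)\to p^T(\bar x)$ whenever $\xi_h\to\bar x$. Both limits follow.

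Otherwise, Lemma 6 applies at $\bar x$, and $X_{t^h}(z)=\bar x$ for small $h$. Choose interfaces $x_h^\pm=\bar x_h\pm r/2+O(h)$. Since $2\rho(\tau(r))\le r/8$, Lemmas 5 and 6 give
$$Z^n_{x_h^\pm}\to\zeta_t(\bar x\pm)\quad\text{in probability.}$$
By (15), $\mathbb P(x_h^-<\Xi^n_z<x_h^+)\to1$. By Lemma 6, $Y_h(\xi\pm r)\to Y(\bar x\pm)$ uniformly for $\xi\in[x_h^-,x_h^+]$. Thus $p_h^N\to p^T(\bar x)$ uniformly on this interval, and $p^n_h(z)\to p^T(\bar x)$. The statement on $T$ is part 3 of Lemma 1.

(ii) Put $\kappa=r+h|\log h|/r$. We may assume that $\kappa$ is small, since (24) is trivial otherwise. Then $h$ is small, $r/h$ is large, and $\varepsilon(\tau(r))\le C\kappa$ by (22). Fix $t\in[t_n,t_{n+1})\cap[0,T]$.

Lemma 5 and (23) with $\sigma=r/8$ show that, with probability at least $1-C\kappa$,
$$\zeta_t(x-r/4)-C\kappa\le Z^n_x\le\zeta_t(x+r/4)+C\kappa .$$
Since $|Z_x^n-x|\le C$ always holds,
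$$\mathbb E|Z^n_x-\zeta_t(x-)|\le C\kappa+C\mu([x-r/4,x+r/4]). \tag{25}$$

Next let $x\in\mathbb R$. By (23) with $\sigma=r/4$,
$$|Y_h(\xi)-Y(x\pm)|\le\eta_r(x)+C\kappa\qquad\text{for } r/2\le\pm(\xi-x)\le3r/2 .$$
By the OSLC, the positive variation of $Y_h$ on each of these two intervals is at most $Cr$. Its total variation there is thus at most $C(\eta_r(x)+\kappa)$. Since $G$ is Lipschitz,
$$\sup_{|\xi-x|\le r/4}|p^N_h(\xi)-p^T(x)|+\sum_{\xi\in\mathcal E,\ |\xi-x|\le r/4}|d(\xi)|\le C\big(\eta_r(x)+\kappa\big). \tag{26}$$
The left side vanishes if $\operatorname{dist}(x,\operatorname{supp}\gamma)>r$. The OSLC also gives $\sum_{\mathcal E}|d|\le C$.

For almost every $z$, (7) implies $p^N_h(X_t(z))=\sum_{x\in\mathcal E}d(x)\mathbf 1_{\{\zeta_t(x-)\le z\}}$. Subtract this from (15), and use (25), Fubini's theorem and (26):
$$\begin{aligned}\|p^n_h-p^N_h\circ X_t\|_1&\le\sum_{x\in\mathcal E}|d(x)|\;\mathbb E|Z^n_x-\zeta_t(x-)|\\&\le C\kappa+C\int\sum_{|\xi-x|\le r/4}|d(\xi)|\;d\mu(x)\le C(\omega(r)+\kappa).\end{aligned}$$
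Moreover, by (26),
$$\|p^N_h\circ X_t-p(t,\cdot)\|_1=\int|p^N_h-p^T|\,d\zeta_t\le C(\omega(r)+\kappa).$$
This proves (24). Convergence follows from part 1 of Lemma 1.

(iii) Insert parts 1 and 2 of Lemma 1 into (24).

(iv) Put $\sigma_h=\sqrt{h|\log h|}$. Lemma 5 with $\tau=T/4$ and (23) with $\sigma=\sigma_h$ give, with probability at least $1-C\sigma_h$,
$$\zeta_t(x-C\sigma_h)-C\sigma_h\le Z_x^n\le\zeta_t(x+C\sigma_h)+C\sigma_h .$$
Here $d\zeta_t\ge c\,dx$. By (15) there is therefore a constant $C_*$ with $\mathbb P(|\Xi^n_z-X_t(z)|>C_*\sigma_h)\le C\sigma_h$. For any uniformly bounded end data it follows that
$$|p_h(t,z)-p(t,z)|\le C\sigma_h+g_h(X_t(z)),\qquad g_h(x)=\sup_{|\xi-x|\le C_*\sigma_h}|p^N_h(\xi)-p^T(x)|. \tag{27}$$
For the data (5), we eventually have $C_*\sigma_h\le r/4$, and (26) gives $g_h(x)\to0$ for every $x$. □

Estimate (27) also applies to the original end data, formula (61) of SSUM. Suppose that $Y$ has finitely many jumps $\bar x_i$ in $\operatorname{supp}\gamma$ and that, as in SSUM, they are located by points $\bar x_i^h=\bar x_i+O(h^{1/2})$. Within distance $r$ of $\bar x_i^h$, those data equal
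$$G\big(\bar x_i^h,\ Y_h(\bar x^h_i-h^{1/3}),\ Y_h(\bar x_i^h+h^{1/3})\big). \tag{28}$$
At distance more than $2r$ from all $\bar x^h_i$ they equal $\gamma_j\psi_y(y_j^N,y_{d,j})$, with cell averages $\gamma_j$ and $y_{d,j}$. In between they are convex combinations of the two values.

**Corollary 1.** *In this situation, let Assumption 1 hold, let $u_x$ be bounded above, and let $u_h$ consist of cell averages. If $r\to0$ and $r/\sqrt{h|\log h|}\to\infty$, the end data of SSUM give $\mathrm{err}_h\to0$ and $p_h\to p$ boundedly everywhere. In particular, $r=h^\beta$ is admissible for every $0<\beta<1/2$.*

**Proof.** For small $h$, the data equal (28) within distance $C_*\sigma_h$ of $\bar x_i$. By (23) with $\sigma=h^{1/3}/2$, this value tends to $p^T(\bar x_i)$. At every other point $x$, either $Y$ is continuous or $\gamma$ vanishes nearby, so $g_h(x)\to0$ there as well. Now (27) gives convergence everywhere, and $\mathrm{err}_h\le C\sigma_h+C\int g_h\,d\mu\to0$. □

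## 4. Application to standard finite difference schemes

The OSLC for the classical schemes is known; see Brenier and Osher (1988) and Nessyahu and Tadmor (1992). We include a short proof that also covers the scheme in Section 5.

**Lemma 7.** *Let $F(\alpha,\beta)=f_+(\alpha)+f_-(\beta)$, where $f_++f_-=f$ and $f_\pm$ are convex and $C^1$ on $[-M,M]$. Suppose that, for some $\nu>0$ and all $\alpha,\beta\in[-M,M]$,*
$$f_+'(\alpha)\ge0\ge f_-'(\beta),\qquad\lambda\big(f'_+(\alpha)-f_-'(\beta)\big)\le1-\nu .$$
*Then (9) and its discrete adjoint satisfy Assumption 1.*

**Proof.** The coefficients are $a^n_{j+1/2,0}=f_+'(y^n_j)$ and $a^n_{j+1/2,1}=f_-'(y^n_{j+1})$. Conditions (a) and (c) follow from (12) and Remark 1.

Let $D_j=\Delta^+y_j^n$. In $\Delta^+y^{n+1}_j$, expand $f_+$ about $y^n_j$ and $f_-$ about $y^n_{j+1}$. All four Taylor remainders are nonnegative. The two that belong to the interval between $y_j^n$ and $y^n_{j+1}$ sum to at least $m_fD_j^2/4$. Hence
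$$\Delta^+y_j^{n+1}\le D_j-\lambda f_+'(y^n_j)(D_j-D_{j-1})-\lambda f_-'(y^n_{j+1})(D_{j+1}-D_j)-\tfrac14\lambda m_fD_j^2 .$$
Put $D=\sup_j\max\{D_j,0\}\le2M$. The right side is at most $D-\nu(D-D_j)-\frac14\lambda m_fD_j^2$. Distinguishing $D_j\ge D/2$ from $D_j<D/2$ bounds this by $D-cD^2$. Induction gives $\Delta^+y^n_j\le1/(cn)$, which is (b). □

The Engquist–Osher scheme has $f_+'=\max\{f',0\}$ and $f_-'=\min\{f',0\}$. The modified Lax–Friedrichs scheme has $f_\pm(y)=\frac12f(y)\pm\frac{\vartheta}{2\lambda}y$ with $0<\vartheta<1$. Lemma 7 gives the following.

**Corollary 2.** *Theorem 1 and Corollary 1 apply to the Engquist–Osher scheme and its adjoint if $\lambda\max_{[-M,M]}|f'|<1/2$. They apply to the modified Lax–Friedrichs scheme and its adjoint if $\lambda\max_{[-M,M]}|f'|<\min\{\vartheta,1-\vartheta\}$.*

## 5. Examples

We use a flux for which the upwind scheme can be linearized exactly, a device due to Lax (1954). Let
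$$f(y)=\log(1+e^y),\qquad M=2,\qquad\lambda=T=1,\qquad h=1/N\ \text{ with $N$ even},$$
and let $\gamma=1$ on $[0,1]$. We take cell averages, the end data (5), and the flux $F(\alpha,\beta)=f(\alpha)$ with its discrete adjoint. This is the Engquist–Osher scheme, and Lemma 7 applies with $f_-=0$.

For $W^n=e^{-U^n/h}$, equation (10) becomes $W^{n+1}(x)=W^n(x)+W^n(x-h)$. The walk moves from $x$ to $x-h$ with probability $W^n(x-h)/W^{n+1}(x)$ and stays at $x$ otherwise.

Write interfaces as $x=\frac12+\xi h$ with $\xi\in\mathbb Z+\frac12$. Let $S$ be a sum of $N$ independent variables equal to $\pm\frac12$ with equal probability. Multiplying the transition probabilities gives
$$\begin{aligned}w(\xi)&:=2^{-N}W^N(x)=\mathbb E\,e^{-NV_0(h(\xi+S))},\\ \mathbb P(Z^0_x=z)&=\frac{e^{-NV_0(z)}\,\mathbb P(h(\xi+S)=z)}{w(\xi)}.\end{aligned} \tag{29}$$

### 5.1. A single shock

**Proposition 2.** *Let $u=1$ for $x<0$ and $u=-1$ for $x>0$.*

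1. *There is $\psi=\psi(y)\in C^2$ such that, for $r\to0$, we have $\mathrm{err}_h\to0$ if and only if $r/h\to\infty$.*
2. *For $\psi=y^2/2$ and small $h$, we have $\mathrm{err}_h\ge c\sqrt h$ for every choice of $r$.*

**Proof.** Here $V_0=-|x|$ and the shock ends at $1/2$. At $t=0$ its funnel is $|z|\le z_*:=\frac12\tanh\frac12$. We have
$$w(\xi)=\mathbb Ee^{|\xi+S|}=(\cosh\tfrac12)^N(e^\xi+e^{-\xi})+O(1).$$
Under the weights $e^{\pm S}$, the variable $hS$ concentrates at $\pm z_*$. For fixed $\xi$ and $|z|<z_*$, (29) therefore gives $\mathbb P(Z^0_x\le z)\to(1+e^{2\xi})^{-1}$. In the cell with centre $\frac12+ih$, the state and the probability of $\Xi^0_z$ tend to
$$\varphi_i=\log\frac{\cosh(i-\frac12)}{\cosh(i+\frac12)},\qquad\pi_i=\frac1{1+e^{2i-1}}-\frac1{1+e^{2i+1}} .$$
The $\varphi_i$ decrease strictly from $1$ to $-1$, and $\sum_i\pi_i=1$.

1. For fixed $m$ and $|z|<z_*$, it follows that
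$$p_h(0,z)-p(0,z)\to\int_{-1}^1\psi'(y)\big(k_m(y)-\tfrac12\big)\,dy,\qquad k_m=\sum_i\frac{\pi_i\,\mathbf 1_{[\varphi_{i+m},\varphi_{i-m})}}{\varphi_{i-m}-\varphi_{i+m}} .$$
As $i\to\infty$, both $\pi_i$ and $\varphi_i+1$ are asymptotic to $2\sinh(1)e^{-2i}$. Each $y\in(-1,1)$ lies in exactly $2m$ of the intervals. Hence $k_m(y)\to m/\sinh(2m)<1/2$ as $y\downarrow-1$.

For each $m$, the limiting error is thus a nonzero continuous linear functional of $\psi\in C^2([-2,2])$. By Baire's theorem, some $\psi$ lies in none of their kernels. If $r/h\not\to\infty$, then $m$ is constant along a subsequence, and convergence fails for this $\psi$. The converse is Theorem 1(i).

2. By (29), $\mathbb P(Z^0_x=z)$ is bounded by a point probability of one of the two binomial laws tilted by $e^{\pm S}$. It is therefore at most $C\sqrt h$. By (15), every jump of $p^0_h$ is at most $C\sqrt h$, uniformly in $r$. For a small $c>0$, the function $p_h^0$ thus varies by at most $1/2$ on $|z-z_*|\le c\sqrt h$. On this interval $p(0,\cdot)$ equals $0$ to the left of $z_*$ and $-1$ to the right. This gives the lower bound. □

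### 5.2. Two shocks that meet at the final time

Let
$$I(z)=(\tfrac12+z)\log(1+2z)+(\tfrac12-z)\log(1-2z),\qquad b=I'(\tfrac14)=\log3,$$
and define
$$V_0(z)=\min\Big\{0,\ 2\big||z|-\tfrac14\big|-I(\tfrac14)\Big\}.$$
The control $u=V_0'$ is piecewise constant and compactly supported.

**Proposition 3.** *For this control and $\psi=y^2/2$, suppose that $r/h\to\infty$ and $r\le h|\log h|/(2b)$. Then*
$$p_h(0,z)\to b/2\ne0=p(0,z)\qquad\text{for }-1/8<z<0 .$$

**Proof.** The set $\{V_0<0\}$ consists of two intervals around $\pm\frac14$, both contained in $\frac18<|z|<\frac38$. On them, $V_0+I\asymp\big||z|-\frac14\big|$, because $b<2$. For admissible feet $z$ we have $\Gamma(1,\frac12-z)=I(z)-\log2$. The minimizers for $V(1,\frac12)$ are therefore $0$ and $\pm\frac14$. Hence $Y(\frac12\mp)=\pm b$, and $p(0,z)=0$ for $|z|<\frac14$.

Put $\xi_N=(\log N)/(2b)$, so that $m\le\xi_N$. For $|\xi|\le3\xi_N$ and interfaces $|z'|\le\frac38$, Stirling's formula gives
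$$\mathbb P(h(\xi+S)=z')\asymp N^{-1/2}e^{-NI(z')+\xi I'(z')} .$$
Summing geometric series, we find that the interval around $\pm\frac14$ contributes an amount $\asymp e^{b(\pm\xi-\xi_N)}$ to $w(\xi)$. All other feet together contribute $1-o(1)$. For fixed $z<0$, only $o(1)$ of this comes from feet to the left of $z$. In particular,
$$U^N(\tfrac12+\xi h)=-\log2-bh\max\{0,|\xi|-\xi_N\}+O(h). \tag{30}$$

Fix $-\frac18<z<0$. Since $m\to\infty$, these estimates and (29) show that $\mathbb P(Z^0_x\le z)$ tends to $1$ at $\xi=-\xi_N-m/2+O(1)$ and to $0$ at $\xi=-\xi_N+m/2+O(1)$. By (15), $\Xi^0_z$ lies between these two interfaces with probability tending to one.

For points $x$ between them, (30) and (13) with $\sigma=r/4$ give
$$Y_h(x-r)=b+O(1/m+r),\qquad Y_h(x+r)=O(1/m+r).$$
The end data at these points therefore tend uniformly to $b/2$, and so does $p_h(0,z)$. □

Proposition 2 shows that the condition $r/h\to\infty$ in Theorem 1(i) and the exponent $1/2$ for piecewise Lipschitz states cannot be improved. Proposition 3 shows that the order $h|\log h|$ in Theorem 1(ii) cannot be lowered. We do not know whether the logarithmic factors in Theorem 1(iii) are needed.

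## References

Bouchut, F. and James, F. (1998) One-dimensional transport equations with discontinuous coefficients. *Nonlinear Anal.* **32**, 891–933.

Brenier, Y. and Osher, S. (1988) The discrete one-sided Lipschitz condition for convex scalar conservation laws. *SIAM J. Numer. Anal.* **25**, 8–23.

Chaintron, L.-P. and Daudin, S. (2025) Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton–Jacobi equations. arXiv:2506.13255.

Dafermos, C. M. (1977) Generalized characteristics and the structure of solutions of hyperbolic conservation laws. *Indiana Univ. Math. J.* **26**, 1097–1119.

Delarue, F. and Lagoutière, F. (2011) Probabilistic analysis of the upwind scheme for transport equations. *Arch. Ration. Mech. Anal.* **199**, 229–268.

Delarue, F., Lagoutière, F. and Vauchelet, N. (2017) Convergence order of upwind type schemes for transport equations with discontinuous coefficients. *J. Math. Pures Appl.* **108**, 918–951.

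Giles, M. and Ulbrich, S. (2010a,b) Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws. Parts 1 and 2. *SIAM J. Numer. Anal.* **48**, 882–904 and 905–921.

Gosse, L. and James, F. (2000) Numerical approximations of one-dimensional linear conservation equations with discontinuous coefficients. *Math. Comp.* **69**, 987–1015.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Lax, P. D. (1954) Weak solutions of nonlinear hyperbolic equations and their numerical computation. *Comm. Pure Appl. Math.* **7**, 159–193.

Lax, P. D. (1957) Hyperbolic systems of conservation laws II. *Comm. Pure Appl. Math.* **10**, 537–566.

Nessyahu, H. and Tadmor, E. (1992) The convergence rate of approximate solutions for nonlinear scalar conservation laws. *SIAM J. Numer. Anal.* **29**, 1505–1519.

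Schäfer Aguilar, P., Schmitt, J. M., Ulbrich, S. and Moos, M. (2019) On the numerical discretization of optimal control problems for conservation laws. *Control and Cybernetics* **48**(2).

Schäfer Aguilar, P. and Ulbrich, S. (preprint) Convergence of numerical adjoint schemes arising from optimal boundary control problems of hyperbolic conservation laws. Technische Universität Darmstadt.

Soga, K. (2015) Stochastic and variational approach to the Lax–Friedrichs scheme. *Math. Comp.* **84**, 629–651.

Ulbrich, S. (2002) A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms. *SIAM J. Control Optim.* **41**, 740–797.

Ulbrich, S. (2003) Adjoint-based derivative computations for the optimal control of discontinuous solutions of hyperbolic conservation laws. *Systems Control Lett.* **48**, 313–328.
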